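# Line search cannot improve the worst-case order of nonconvex stochastic approximation, even in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration $x_{k+1}=x_k-a_kG_k$ is analyzed for an objective with $L$-Lipschitz gradient and initial gap at most $\Delta$, where $G_k$ is an unbiased gradient observation with error at most $M$. For small $\varepsilon$, a constant gain reaches gradient norm $\varepsilon$ in $O(L\Delta M^2\varepsilon^{-4})$ expected iterations. For all $L,\Delta,M>0$ and each sufficiently small $\varepsilon$, we construct a nonconvex function of two variables and a noise depending on $x$ for which *every* sequence of real step sizes needs $\Omega(L\Delta M^2\varepsilon^{-4})$ iterations. The steps may use exact function values, complete knowledge of the objective and all future noise. In three variables the same bound holds under all assumptions of the convergence theorem of Krejić, Lužanin and Stojkovska for combined line search and stochastic approximation. If the Hessian is also Lipschitz, we obtain the bound $\Omega(\varepsilon^{-7/2})$.

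**Key words.** stochastic approximation, line-search method, bounded noise, worst-case complexity, lower bound.

**AMS subject classification.** 90C15, 62L20, 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth and bounded below and its gradient $g=\nabla f$ is observed with noise. Stochastic Approximation (SA) [10] generates the sequence

$$x_{k+1}=x_k-a_kG_k,\qquad G_k=g(x_k)+e_k(x_k),\tag{1}$$

with gains $a_k$ fixed in advance.

Krejić, Lužanin and Stojkovska [8] ask whether it pays to choose $a_k$ by a line search instead. Their method GSLS takes Armijo steps while $\|G_k\|$ is above a threshold, and SA steps afterwards. They prove almost sure convergence for bounded noise that may depend on $x$, and they report clear gains over SA in experiments with Gaussian noise. No rate is proved. One might hope to obtain a better rate than that of SA from a later switch, a better acceptance test or more accurate function values.

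We measure the cost by

$$T_\varepsilon=\min\{k:\|g(x_k)\|\le\varepsilon\}.$$

For SA the order $\varepsilon^{-4}$ is sufficient, see Ghadimi and Lan [6]. The lower bound closest to ours is due to Drori and Shamir [4]. They prove that this order is necessary when $a_k$ is a function of the norms and inner products of the iterates and noisy gradients. For Lipschitz Hessians they obtain the order $\varepsilon^{-3}$. Their objective is built from the step-size rule, its dimension equals the number of iterations, and rules that use function values are excluded. Thus line searches are not covered. On the other hand, their $\varepsilon^{-4}$ bound covers averages of the iterates, which ours does not.

Arjevani et al. [1] prove an $\varepsilon^{-4}$ oracle bound for general algorithms, with noise of bounded variance and dimension growing with $1/\varepsilon$. Oracle bounds of this order are impossible in fixed dimension once exact function values are available. Finite differences then give the order $\varepsilon^{-2}$, and in the plane $O(1/\varepsilon)$ values suffice [7]; see [9] for other dimensions. Without noise, Cartis, Gould and Toint [3] show that steepest descent with exact line search can need essentially $\varepsilon^{-2}$ iterations. That result concerns one particular rule.

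Our aim is a single low-dimensional problem, for each accuracy, that is hard for all rules at once. We show that for small $\varepsilon$ there is a planar problem on which every sequence (1) has $T_\varepsilon\ge cL\Delta M^2\varepsilon^{-4}$. Nothing is hidden from the method, and the bound holds on every realization of the noise. It matches the SA upper bound up to an absolute constant, and it fails in dimension one. A third variable lets us satisfy all hypotheses of [8].

Section 2 gives the assumptions and the upper bounds. The planar example is constructed in Section 3. Examples satisfying all hypotheses of [8] are given in Section 4, and Section 5 discusses the scope of the results.

## 2 Preliminaries

Norms are Euclidean, and $\{\mathcal F_k\}$ is a filtration. The assumptions of [8] are as follows, with $x^*$ a minimizer of $f$.

**A1** $\inf_{\|x-x^*\|>r}(x-x^*)^Tg(x)>0$ for every $r>0$.

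**A2** $e_k(x)$ is $\mathcal F_{k+1}$-measurable and square integrable, and $E(e_k(x)\mid\mathcal F_k)=0$.

**A3** $\|g(x)\|^2+E(\|e_k(x)\|^2\mid\mathcal F_k)$ is bounded by a constant multiple of $1+\|x-x^*\|^2$.

**A4** $g$ is Lipschitz continuous with constant $L$.

**A5** The errors in the observed gradients and function values have norm at most $M$.

By [8, Corollary 3.1], GSLS with a large enough threshold converges to $x^*$ almost surely if A1–A5 hold and $\nabla^2f(x^*)$ is nonsingular.

An *$(L,\Delta,M)$-problem* consists of $f$, $x_0$ and a noise such that A2–A5 hold and $f(x_0)-\inf f\le\Delta$. In our examples the function values are exact and

$$e_k(x)=M\zeta_k\tau(x),\tag{2}$$

where $\tau$ is a fixed field of unit vectors and $\zeta_0,\zeta_1,\dots$ are independent fair signs. Then A2 and A5 hold, and A3 follows from A4.

The first result is the standard estimate of [6], written for the hitting time.

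**Theorem 2.1.** *On every $(L,\Delta,M)$-problem, the constant gain $a=\varepsilon^2/(L(M^2+\varepsilon^2))$ gives*

$$E\,T_\varepsilon\le 2L\Delta(M^2+\varepsilon^2)\,\varepsilon^{-4}.$$

*Proof.* On the event $\{T_\varepsilon>k\}$,

$$E(f(x_{k+1})\mid\mathcal F_k)-f(x_k)\le-a\Big(1-\frac{La}2\Big)\|g(x_k)\|^2+\frac{La^2M^2}2\le-\frac{a\varepsilon^2}2 .$$

Summing over $k$ gives $a\varepsilon^2E\,T_\varepsilon/2\le\Delta$. ∎

In one variable, a rule that knows $f$ does much better.

**Proposition 2.1.** *On every $(L,\Delta,M)$-problem with $n=1$, suitable steps $a_k\ge0$ depending on $f$ and $G_k$ give $E\,T_\varepsilon\le1+M/\varepsilon$.*

*Proof.* By symmetry we may suppose that $g_0=g(x_0)>\varepsilon$. Since $f$ is bounded below, some $\bar x<x_0$ has $|g(\bar x)|\le\varepsilon$. Take $a_k=0$ until $G_k>0$, and then step to $\bar x$. While we wait, $G_k$ has conditional mean $g_0$ and is at most $g_0+M$. So it is positive with conditional probability at least $g_0/(g_0+M)\ge\varepsilon/(\varepsilon+M)$. ∎

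The constructions use three fixed $C^\infty$ functions on $\mathbb R$.

- $\psi$ is even, $\psi(z)=z^2/2$ for $|z|\le4$, $0\le\psi''\le1$, and $\psi''(z)=0$ for $|z|\ge5$. Hence $|\psi'|\le5$ and $\max\{|z|-\frac12,\,4|z|-8\}\le\psi(z)\le z^2/2$.
- $\chi$ is even and nondecreasing on $[0,\infty)$, with $\chi(z)=0$ for $|z|\le1$ and $\chi(z)=1$ for $|z|\ge2$.
- $b\ge0$ has compact support in $(0,1)$, with $b'\ge-1$ everywhere and $b'=-1$ on $[\frac12,\frac34]$.

A constant is called *absolute* if it depends only on these three functions.

## 3 The lower bound

The noise will be tangent to the level curves of a convex function $u$. A step of any length can then decrease $u$ only by an amount proportional to the radius of curvature of the level curve. The level curves are lenses with two sharp tips, so progress is slow at the tips.

To stop progress elsewhere, we build *terraces* into the objective. On a terrace the gradient is also tangent to the level curves, except near the tips. There are many narrow terraces and fewer wide ones, and the wide ones prevent long jumps over the narrow ones. The main difficulty is to arrange this without creating points of small gradient.

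Let $P\ge128$ be a multiple of $8$ and let $R=P^2$. For $w=(t,y)\in\mathbb R^2$ define

$$h(y)=\psi(y)+P\psi(y/P)+R\psi(y/R),\qquad u(w)=R\psi(t/R)+h(y).$$

The function $u$ is convex and nonnegative, and

$$\min\{|y|,1\}\le|h'(y)|\le15,\qquad\|\nabla u\|\le16,\qquad|t|+|y|\le u(w)+R.\tag{3}$$

The last inequality implies

$$u=\frac{t^2}{2R}+h(y)\quad\text{and}\quad\nabla^2u\succeq\frac1RI\qquad\text{on }\{u\le3R\}.\tag{4}$$

Also, $\|\nabla u\|\ge1$ on $\{u\ge R\}$, because there $|t|\ge R$ or $|y|\ge1$.

**Lemma 3.1.** *Let $0<\eta\le1/400$ and $\delta=200\eta^2$. Suppose that $w=(t,y)$ and $w'$ satisfy $u(w)\ge R$ and*

$$|\nabla u(w)^T(w'-w)|\le\eta\|w'-w\|.\tag{5}$$

*Then:*

*(i) $u(w')\ge\frac23u(w)$;*

*(ii) if $u(w)\le3R$, then $u(w)-u(w')\le R\delta$;*

*(iii) if $\lambda\in\{1,P\}$ and $|y|\le2\lambda$, then $u(w)-u(w')\le\lambda\delta$.*

*Proof.* We may assume that $u(w')<u(w)$. Write $w'=w+r_0d$ with $r_0>0$ and $d=(d_1,d_2)$ a unit vector. The function $U(r)=u(w+rd)$ is convex and $U'(0)\ge-\eta$.

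By (3), $r_0\le2u(w)+2R\le4u(w)$. So $u(w)-u(w')\le4\eta u(w)$, which gives (i).

In case (ii) the segment from $w$ to $w'$ lies in $\{u\le3R\}$. By (4) the decrease is at most $\eta r_0-r_0^2/(2R)\le R\eta^2/2$.

In case (iii) we have $h(y)\le30P\le R/2$. Hence $|t|\ge R$ and $|\partial_tu(w)|\ge1$. Now (5) gives $|d_1|\le\eta+15|d_2|$, and $|d_1|+|d_2|\ge1$ yields $|d_2|\ge1/20$. Since $h''\ge1/\lambda$ on $[-4\lambda,4\lambda]$, we get $U''\ge1/(400\lambda)$ on $[0,\lambda]$. In particular $U'(\lambda)\ge0$, so $U$ attains its minimum over $[0,\infty)$ in $[0,\lambda]$. On that interval

$$U(0)-U(r)\le\eta r-\frac{r^2}{800\lambda}\le200\lambda\eta^2.\qquad∎$$

Next we define a coordinate along the level curves of $u$:

$$H(y)=\int_0^y\frac{\chi(2z)}{h'(z)}\,dz,\qquad v(w)=t\,e^{-H(y)/R}.$$

The integrand is understood to be zero for $|z|\le\frac12$. The function $H$ is even, $0\le H(y)\le2|y|$, and $H\le1$ on $[-1,1]$. For $|y|\ge1$ and $u\le3R$,

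$$\nabla v=e^{-H/R}\Big(1,-\frac{t}{Rh'(y)}\Big),\qquad\nabla u^T\nabla v=0.\tag{6}$$

The narrow and wide terraces come from

$$B_1(z)=\sum_{j=R}^{2R-1}b(z-j),\qquad B_2(z)=P\sum_{i=P}^{2P-1}b(z/P-i).$$

Both functions are nonnegative, are supported in $(R,2R)$ and have derivative at least $-1$. Put

$$s=u+\chi(y)B_1(u),\qquad\ell=v+\sqrt{2Rs},\qquad q=s+\chi(\ell/P)B_2(s).$$

The normalized objective is

$$\varphi=Kq+\bar v,\qquad\bar v=\Big(1-\chi\Big(\frac u{3R}\Big)\Big)v,\tag{7}$$

where $K$ is an absolute constant fixed in the next proof.

**Lemma 3.2.** *The function $\varphi$ is $C^\infty$. There are positive absolute constants $K,\gamma,\kappa_1,\kappa_2,\dots$ such that:*

*(i) $\|D^j\varphi\|\le\kappa_j$ on $\mathbb R^2$ for all $j\ge1$;*

*(ii) $|\varphi-Ku|\le(K+7)R$ everywhere, and $\varphi=Ku$ on $\{u\ge6R\}$;*

*(iii) $\|\nabla\varphi\|\ge\gamma$ on $\{u\ge R\}$;*

*(iv) $\nabla u^T\nabla\varphi=0$ at every point with $R\le u\le2R$ such that, for some $\lambda\in\{1,P\}$, $|y|\ge2\lambda$ and the fractional part of $u/\lambda$ lies in $[\frac12,\frac34]$.*

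*Proof.* For $\mu\in[0,1]$ the map $z\mapsto z+\mu B_1(z)$ is nondecreasing and fixes the integers. So $s\ge u$, and every closed interval with integer endpoints that contains $u$ also contains $s$. Similarly, $z\mapsto z+\mu B_2(z)$ maps $[R,2R]$ into itself. Thus $s,q\in[R,2R]$ on the band $\mathcal B=\{R\le u\le2R\}$, and $s=q=u$ outside it.

The square root enters $q$ only where $s>R$, so $\varphi$ is smooth. By (3), $|\bar v|\le7R$, and $\bar v=0$ for $u\ge6R$. This proves (ii).

(i) Call a function *regular* on a set if its derivatives of each positive order are bounded there independently of $P$. We use the following consequence of the chain rule. If $\lambda\ge1$ and $f_1,\dots,f_l$ are regular, then so is $\lambda\Theta(f_1/\lambda,\dots,f_l/\lambda)$, provided that $\Theta$ is regular on the range of its arguments.

This shows that $u$ and $s$ are regular. The function $H$ is regular because $|h'|\ge\frac12$ on the support of $H'$. On $\{u\le6R\}$ the ratios $t/R$, $H/R$ and $u/R$ are bounded. Taking $\lambda=R$, we see that $v$ is regular on that set and $\bar v$ is regular everywhere. The same choice shows that $\ell$ is regular on $\mathcal B$. Taking $\lambda=P$ then shows that $q$ is regular. We fix an absolute constant $K\ge1+\sup\|\nabla\bar v\|$, and (i) follows.

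(iii) At a point with $u\ge R$ near which $q=u$, we have

$$\|\nabla\varphi\|\ge K\|\nabla u\|-\|\nabla\bar v\|\ge1.\tag{8}$$

This covers $u>2R$. On $\mathcal B$ we have $|t|\le2R$, $|y|\le3R$, $e^{-H/R}\ge e^{-6}$ and

$$\ell\ge\sqrt{2Ru}-|t|=\frac{2Rh(y)}{\sqrt{2Ru}+|t|}\ge\frac{h(y)}2\ge0.\tag{9}$$

Regard $q$ as a function $Q(s,v)$. By (9), $\chi'(\ell/P)\ge0$, so

$$Q_v=\frac{\chi'(\ell/P)B_2(s)}P\ge0,\qquad Q_s=1+\chi(\ell/P)B_2'(s)+Q_v\sqrt{\frac R{2s}}\ge0.$$

On $\mathcal B$ the gradient is given by

$$\begin{aligned}\nabla\varphi&=KQ_s\nabla s+(1+KQ_v)\nabla v,\\ \nabla s&=\big(1+\chi(y)B_1'(u)\big)\nabla u+\big(0,\chi'(y)B_1(u)\big).\end{aligned}\tag{10}$$

Since $\varphi$ is even in $y$, three cases suffice.

*Case $t\ge0$.* Here $\partial_ts\ge0$, so $\partial_t\varphi\ge\partial_tv\ge e^{-6}$.

*Case $t<0$, $y\ge1$.* The vector $d=(h'(y),-t/R)$ is orthogonal to $\nabla u$ and has norm at most $16$. By (6) and (10),

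$$d^T\nabla s=\chi'(y)B_1(u)\frac{|t|}R\ge0,\qquad d^T\nabla v=e^{-H/R}\Big(h'+\frac{t^2}{R^2h'}\Big)\ge e^{-6}.$$

Hence $\|\nabla\varphi\|\ge e^{-6}/16$.

*Case $t<0$, $|y|<1$.* Near such a point $s=u$. Since $h(y)\le\frac32$ and $H(y)\le1$,

$$\ell=\big(\sqrt{2Ru}-|t|\big)+|t|\big(1-e^{-H/R}\big)\le\sqrt2\,h(y)+2H(y)<P.$$

So $q=u$ near the point, and (8) applies.

Thus (iii) holds with $\gamma=e^{-6}/16$.

(iv) If $\lambda=1$, then $\chi(y)=1$, $\chi'(y)=0$ and $B_1'(u)=-1$, so $\nabla s=0$.

If $\lambda=P$, then $u$ lies in an interval $[P(i+\frac12),P(i+\frac34)]$ with integer endpoints. So does $s$, and therefore $B_2'(s)=-1$. Moreover, (9) gives $\ell\ge\psi(y)/2\ge4P-4>2P$. Hence $Q_s=0$.

In both cases (10) shows that $\nabla\varphi$ is a multiple of $\nabla v$, and (6) completes the proof. ∎

For $w\ne0$ let $\tau(w)$ be the vector $\nabla u(w)/\|\nabla u(w)\|$ rotated by $\pi/2$, and let $\tau(0)=(1,0)$. Given a noise level $m$, call a step from $w$ to $w'$ *admissible* if

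$$w'=w-a\big(\nabla\varphi(w)\pm m\tau(w)\big)$$

for some real $a$ and some sign. We assume that

$$m\ge1280\,\kappa_1\sqrt P.\tag{11}$$

The direction of an admissible step has norm at least $m/2$. Its inner product with $\nabla u(w)$ is at most $16\kappa_1$ in absolute value. So (5) holds with $\eta=32\kappa_1/m$, and (11) gives $\eta\le1/400$ and $P\delta\le1/8$.

**Theorem 3.1.** *Suppose that (11) holds and that $w_0,\dots,w_T$ are joined by admissible steps. If $u(w_0)=2R$ and $u(w_T)<R$, then $T\ge c_0Rm^2$ for an absolute constant $c_0>0$.*

*Proof.* Write $w_k=(t_k,y_k)$ and $u_k=u(w_k)$. We may assume that $u_k\ge R$ for $k<T$. Let $\Lambda$ be the union of the intervals $[j+\frac12,j+\frac58]$ over all integers $j$ such that

$$[j,j+1]\subset\big[P(i+\tfrac12),P(i+\tfrac58)\big]\quad\text{for some integer }i\text{ with }P\le i<2P.$$

Then $\Lambda\subset(R,2R)$ has measure $P\cdot\frac P8\cdot\frac18=R/64$. The intervals $(u_{k+1},u_k)$ with $u_{k+1}<u_k$ cover all but finitely many points of $\Lambda$. We show that each such interval that meets $\Lambda$ has length at most $\delta$.

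Let $u_{k+1}<z<u_k$ with $z\in\Lambda$, and let $i,j$ be the indices belonging to $z$. The convex function $u$ decreases in this step, and $\tau\perp\nabla u$. Hence

$$\nabla u(w_k)^T\nabla\varphi(w_k)\ne0.\tag{12}$$

Since $u_{k+1}<2R$, Lemma 3.1(i) gives $u_k<3R$. We now bound the decrease three times.

1. Lemma 3.1(ii) gives $u_k-u_{k+1}\le R\delta\le P/8$. So $u_k\in[P(i+\frac12),P(i+\frac34)]$.
2. By (12) and Lemma 3.2(iv), $|y_k|<2P$. Lemma 3.1(iii) gives $u_k-u_{k+1}\le P\delta\le1/8$. So $u_k\in[j+\frac12,j+\frac34]$.
3. By (12) and Lemma 3.2(iv) again, $|y_k|<2$. Lemma 3.1(iii) gives $u_k-u_{k+1}\le\delta$.

Consequently $T\delta\ge R/64$, where $\delta=200(32\kappa_1/m)^2$. ∎

The main result follows by rescaling, as is usual for such bounds [2].

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $L,\Delta,M>0$ and*

$$0<\varepsilon\le c\min\Big\{\sqrt{L\Delta},\ \frac{M^2}{\sqrt{L\Delta}}\Big\}.\tag{13}$$

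*Then there is an $(L,\Delta,M)$-problem in $\mathbb R^2$, with $f\in C^\infty$ and noise of the form (2), such that*

$$T_\varepsilon\ge c\,\frac{L\Delta M^2}{\varepsilon^4}$$

*for every sequence of signs $\zeta_k$ and every sequence of real step sizes $a_k$.*

*Proof.* Let $w_0=(2R,0)$, so that $u(w_0)=2R$. By Lemma 3.2(ii), $\varphi$ attains its minimum and $\varphi(w_0)-\min\varphi\le\kappa_0R$, where $\kappa_0=4K+14$. Set

$$\theta=\frac{2\varepsilon}\gamma,\qquad\beta=\frac{\kappa_2\theta}L,\qquad m=\frac M\theta,\qquad N=\frac\Delta{\kappa_0\theta\beta}.\tag{14}$$

Thus $N$ is an absolute multiple of $L\Delta/\varepsilon^2$, and $m$ is an absolute multiple of $M/\varepsilon$. If $c$ is small enough, (13) gives $N\ge128^2$ and $m\ge1280\kappa_1N^{1/4}$. Let $P$ be the largest multiple of $8$ with $P^2\le N$. Then $P\ge128$, $N/2\le R\le N$, and (11) holds. Define

$$f(x)=\theta\beta\,\varphi(x/\beta),\qquad x_0=\beta w_0,\qquad e_k(x)=M\zeta_k\tau(x/\beta).\tag{15}$$

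The gradient $g(x)=\theta\nabla\varphi(x/\beta)$ is $L$-Lipschitz, and the initial gap is at most $\Delta$.

For any sequence (1), the points $w_k=x_k/\beta$ are joined by admissible steps. If $\|g(x_T)\|\le\varepsilon$, then $\|\nabla\varphi(w_T)\|<\gamma$, so $u(w_T)<R$ by Lemma 3.2(iii). Theorem 3.1 gives $T\ge c_0Nm^2/2$. ∎

A trial point $x_k-\alpha G_k$ is itself the next term of a sequence of the form (1). So the bound also applies to every point that a line search inspects.

## 4 Examples satisfying all convergence assumptions

The planar example was not required to satisfy A1. One extra variable repairs this and loses only a constant factor.

**Theorem 4.1.** *Theorem 3.2 holds in $\mathbb R^3$, with a possibly smaller $c$, for a problem that also satisfies A1 and has a unique minimizer with positive definite Hessian.*

*Proof.* Let $\varphi_1=\varphi-Ku$. By Lemma 3.2 and (3), $\varphi_1$ vanishes for $u\ge6R$, and both $|\varphi_1|$ and $|w^T\nabla\varphi_1|$ are at most an absolute multiple of $R$. For $x=(w,z)\in\mathbb R^2\times\mathbb R$ put

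$$\Phi(x)=Ku(w)+\chi(z/Z)\varphi_1(w)+K_1R\log(1+z^2/Z^2),$$

where $Z\ge R$ and the absolute constant $K_1$ are chosen below. Then

$$x^T\nabla\Phi=Kw^T\nabla u+\Big[\chi(z/Z)\,w^T\nabla\varphi_1+\frac zZ\chi'(z/Z)\varphi_1\Big]+\frac{2K_1Rz^2}{Z^2+z^2}.$$

The bracket vanishes for $|z|\le Z$. Choose $K_1$ so that its absolute value is always at most $K_1R/2$. Convexity and $u(0)=0$ give $w^T\nabla u\ge u$, and therefore

$$x^T\nabla\Phi\ge Ku(w)+\frac{K_1Rz^2}{Z^2+z^2}.$$

Thus A1 holds with $x^*=0$, which is the unique minimizer. The Hessian there is diagonal with positive entries. Since $Z\ge R$, the derivatives of $\Phi$ of each positive order have absolute bounds.

We start from $(w_0,3Z)$, where the gap is at most an absolute multiple of $R$, and we use the noise $\pm m(\tau(w),0)$. Note that

$$\nabla_w\Phi=\nabla\varphi(w)\qquad\text{if }|z|\ge2Z\text{ or }u(w)\ge6R.\tag{16}$$

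Also, $|\partial_z\Phi|\le K_1R/Z$ for $|z|\ge2Z$. Assume (11), let $T_0=c_0Rm^2$, and choose $Z\ge R$ so that

$$Z^2\ge28K_1R^2\,T_0\,2^{T_0}/m.$$

Suppose that some sequence of steps reaches $\|\nabla\Phi(w_T,z_T)\|<\gamma$ with $T<T_0$. By (16) and Lemma 3.2(iii), $u(w_T)<6R$. A step from a point with $u(w_k)\ge6R$ is admissible in $w$. So Lemma 3.1(i) gives

$$u(w_k)\le\max\{6R,\tfrac32u(w_{k+1})\}\qquad(k<T).$$

By (3), $\|w_k\|\le7R\,2^{T_0}$ for all $k\le T$.

If $k<T$ and $|z_k|\ge2Z$, the step is admissible in $w$, and so $|a_k|m/2\le\|w_{k+1}-w_k\|\le14R\,2^{T_0}$. It follows that

$$|z_{k+1}-z_k|\le|a_k|K_1R/Z\le Z/T_0 .$$

By induction, $z_k\ge2Z$ for all $k\le T$. Hence all steps are admissible in $w$, and $\|\nabla\varphi(w_T)\|<\gamma$. Then $u(w_T)<R$, which contradicts Theorem 3.1.

The scaling (14)–(15), with $\kappa_0$ and $\kappa_2$ replaced by the corresponding constants of $\Phi$, completes the proof. ∎

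In this example $x^*$ is exponentially far from $x_0$. Assumptions A1–A5 allow this, but the exponent $4$ does not depend on it. The next example has a nearby minimizer, and its bound is still of optimal order when $L\Delta=O(M^2)$.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $L,\Delta,M>0$ and $0<\varepsilon\le c\min\{\sqrt{L\Delta},M\}$. Then there is an $(L,\Delta,M)$-problem in $\mathbb R^3$ with $f\in C^\infty$ and noise (2), satisfying A1, $\nabla^2f(x^*)\succ0$ and $\|x_0-x^*\|\le\Delta/\varepsilon$, on which every sequence (1) has*

$$\|g(x_k)\|>\varepsilon\quad\text{and}\quad\|x_k-x^*\|\ge\tfrac12\|x_0-x^*\|\qquad\text{for all }k<c\,\frac{\min\{L\Delta,M^2\}\,M^2}{\varepsilon^4}.$$

*Proof.* The terraces are now spheres, and the noise turns around an axis.

*The objective.* Let $R\ge64$ be any integer, and define $B_1$ as before. For $x=(t,y)\in\mathbb R\times\mathbb R^2$ write $\rho=\|x\|$, $r=\|y\|$ and $\sigma=R\arccos(t/\rho)$. Put

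$$\omega(\sigma)=\chi\Big(\frac\sigma2\Big)\chi\Big(\frac{\pi R-\sigma}2\Big),\qquad V(\sigma)=\int_0^\sigma\chi(z)\chi(\pi R-z)\,dz,$$

$$\Psi(x)=\frac{\psi(\rho)}{\psi'(5)}+\Big(1-\frac1R\Big)\omega(\sigma)B_1(\rho)+K_2\,\chi\Big(\frac{2\rho}R\Big)V(\sigma).$$

Here $K_2\ge1+\sup|\omega'|\cdot\max b$ is an absolute constant.

The function $\Psi$ varies with $\sigma$ only where $\rho\ge R/2$ and $1\le\sigma\le\pi R-1$. There $r\ge1/\pi$, so $r$ and $\sigma$ have absolutely bounded derivatives of each positive order. Also $0\le V\le\pi R$, while the derivatives of $\chi(2\rho/R)$ are $O(1/R)$. Hence $\Psi$ is smooth, with absolute bounds on its derivatives of each positive order. Let $\Gamma\ge1$ be such a bound for $\|\nabla\Psi\|$.

For $\rho\le5$ only the first term of $\Psi$ is present, and for $\rho\ge5$ we have $\partial_\rho\Psi\ge1/R$. So A1 holds with $x^*=0$, and the Hessian at $0$ is positive definite.

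We also have $\|\nabla\Psi\|\ge\frac12$ for $\rho\ge R$. Indeed, $\partial_\rho\Psi=1$ there unless $\rho<2R$ and $2<\sigma<\pi R-2$. In that case $\partial_\sigma\Psi\ge1$, while $\nabla\sigma$ is orthogonal to $\nabla\rho$ and has norm $R/\rho\ge\frac12$.

*One step.* We start from $(2R,0,0)$, where the gap is at most $2R$. The noise is $\pm m(0,-y_2,y_1)/r$ off the axis and $\pm m(0,1,0)$ on it, with $m^2\ge128\Gamma^2R$. It is orthogonal to $x$ and to $\nabla\Psi(x)$. A step of size $a$ therefore leads to values $\rho',r'$ with

$$\rho'^2\ge(\rho-a\,\partial_\rho\Psi)^2+a^2m^2,\qquad r'^2=(r-a\mu)^2+a^2m^2,\tag{17}$$

for some $\mu$ with $|\mu|\le\Gamma$. Minimizing over $a$ gives

$$\rho'\ge\rho\big(1-(\partial_\rho\Psi)^2/m^2\big),\qquad r'\ge r\big(1-\Gamma^2/m^2\big).\tag{18}$$

We need two consequences of (18).

(a) A step that ends with $\rho'<2R$ starts with $\rho<4R$, and so decreases $\rho$ by at most $1/32$.

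(b) Suppose that $\rho\in[j+\frac12,j+\frac34]$ for an integer $j\in[R,2R)$, and that $r\ge8$. Then $\min\{\sigma,\pi R-\sigma\}\ge Rr/\rho\ge4$, so $\partial_\rho\Psi=1/R$. The step decreases $\rho$ by at most $2/(Rm^2)\le1/(32m^2)$.

*Crossing one terrace.* Consider a sequence that reaches $\rho<R$, and fix an integer $j\in[R,2R)$. Let $k_2$ be the first index with $\rho_k<j+\frac12$, and let $k_1$ be the last earlier index with $\rho_k\ge j+\frac58$. By (a), $\rho_k\in[j+\frac12,j+\frac34]$ for $k_1\le k<k_2$. So these ranges of indices are disjoint for different $j$.

We claim that $\nu=k_2-k_1$ is at least $m^2/(17000\,\Gamma^2)$. We may assume that $\nu\le m^2/(2\Gamma^2)$. By (b), the steps in this range that start with $r_k\ge8$ decrease $\rho$ by at most $1/32$ in total. Since $\rho_{k_1}-\rho_{k_2}>\frac18$, some index in $[k_1,k_2)$ has $r_k<8$. Let $k_*$ be the last one.

By (a) and (b), $\rho_{k_*}-\rho_{k_2}\le\frac1{16}$, and hence $\rho_{k_1}-\rho_{k_*}\ge\frac1{16}$. By (17), a step decreases $\rho$ by at most $\Gamma|a_k|$. Thus

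$$S:=\sum_{k_1\le k<k_*}|a_k|\ge\frac1{16\Gamma}.$$

By (18), $r_k\le2r_{k_*}<16$ for $k_1\le k\le k_*$. For these $k$, (17) gives $r_{k+1}^2-r_k^2\ge m^2a_k^2-32\Gamma|a_k|$. Summing over $k_1\le k<k_*$ and using the Cauchy–Schwarz inequality, we obtain $64\ge m^2S^2/\nu-32\Gamma S$. Therefore

$$\frac{m^2}\nu\le\frac{64}{S^2}+\frac{32\Gamma}S\le17000\,\Gamma^2,$$

which proves the claim.

Adding over $j$, we see that $\rho_k\ge R$ for all $k<Rm^2/(17000\,\Gamma^2)$. Now scale $\Psi$ as in (14)–(15), with $\gamma=\frac12$, with $\kappa_2$ the bound for $D^2\Psi$, and with

$$R=\Big\lfloor\min\Big\{\frac\Delta{2\theta\beta},\frac{m^2}{128\Gamma^2}\Big\}\Big\rfloor .$$

For small $c$ this is at least $64$ and has the order $\min\{L\Delta,M^2\}/\varepsilon^2$. Finally, $\|x_0-x^*\|=2R\beta\le\Delta/\varepsilon$. ∎

Since all derivatives of our functions are bounded, higher smoothness requires only a different scaling.

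**Corollary 4.1.** *Fix an integer $p\ge2$ and $L_1,\dots,L_p,\Delta,M>0$. For all sufficiently small $\varepsilon$ there is an $(L_1,\Delta,M)$-problem in $\mathbb R^2$, with $D^jf$ being $L_j$-Lipschitz for $1\le j\le p$, on which every sequence (1) has*

$$T_\varepsilon\ge c_p\,\Delta L_p^{1/p}M^2\,\varepsilon^{-3-1/p}.$$

*Here $c_p>0$ depends only on $p$. The same holds in $\mathbb R^3$ with A1, $\nabla^2f(x^*)\succ0$ and $\|x_0-x^*\|\le\Delta/\varepsilon$.*

*Proof.* In the proofs of Theorems 3.2 and 4.2 take $\beta=(\kappa_{p+1}\theta/L_p)^{1/p}$, where $\kappa_j$ bounds the $j$th derivative of the normalized objective. Then $\|D^{j+1}f\|\le\kappa_{j+1}\theta\beta^{-j}$. This bound equals $L_p$ for $j=p$, and it tends to zero with $\varepsilon$ for $j<p$.

The ratio $\Delta/(\theta\beta)$ has the order $\Delta L_p^{1/p}\varepsilon^{-1-1/p}$. It tends to infinity and is $o(m^2)$. So for small $\varepsilon$ both constructions apply with $R$ of this order, and both give a lower bound of order $Rm^2$. ∎

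For $p=2$ this raises the exponent $3$ of [4, Theorem 3] to $7/2$. Up to logarithms, $7/2$ is also the exponent in the upper bound of Fang, Lin and Zhang [5]. That bound uses averaged iterates and an additional condition on the noise, so we do not claim that Corollary 4.1 is sharp.

We can now state the consequence for the method of [8].

**Corollary 4.2.** *Let $n\ge3$ and let (13) hold with a small enough absolute constant. Consider the $(L,\Delta,M)$-problems in $\mathbb R^n$ that satisfy A1 and have a nonsingular Hessian at $x^*$. The smallest worst-case value of $E\,T_\varepsilon$ over all step-size rules in (1) is $\Theta(L\Delta M^2\varepsilon^{-4})$, and a constant gain attains this order. In particular, no choice of threshold, acceptance test, switching rule or gain sequence gives GSLS a smaller order, even with exact function values.*

*Proof.* Condition (13) implies $\varepsilon\le M$, so Theorem 2.1 gives the upper bound. Theorem 4.1 gives the lower bound for $n=3$. For $n>3$, add $\frac L2\|x'\|^2$ in the remaining variables $x'$, start them at zero and give them no noise. ∎

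## 5 Conclusion

For bounded unbiased noise and small $\varepsilon$, the choice of step sizes cannot improve the worst-case order of SA in any of the parameters $L$, $\Delta$, $M$, $\varepsilon$. This holds from dimension two on, and from dimension three on under all hypotheses of [8]. The obstruction is geometric: the available search lines do not reach a point of small gradient any sooner.

The results do not contradict the experiments of [8]. Our objectives are nonconvex and depend on $\varepsilon$. Our noise acts along one direction that varies with $x$, as the theory of [8] permits, whereas the experiments use Gaussian noise that does not depend on $x$. The bounds also do not cover methods that leave the line $x_k-\alpha G_k$, for example by averaging gradients or iterates. A proof that line search improves the worst-case order must therefore use a further assumption or a different direction.

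It remains open whether the exponent $4$ can occur in the plane under A1.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, *Lower bounds for non-convex stochastic optimization,* Math. Program., Vol. 199 (2023), 165-214.

[2] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I,* Math. Program., Vol. 184 (2020), 71-120.

[3] C. Cartis, N. I. M. Gould, Ph. L. Toint, *On the complexity of the steepest-descent with exact linesearches,* Technical Report RAL-TR-2012-015, Rutherford Appleton Laboratory, 2012.

[4] Y. Drori, O. Shamir, *The complexity of finding stationary points with stochastic gradient descent,* Proc. ICML 2020, arXiv:1910.01845.

[5] C. Fang, Z. Lin, T. Zhang, *Sharp analysis for nonconvex SGD escaping from saddle points,* Proc. COLT 2019.

[6] S. Ghadimi, G. Lan, *Stochastic first- and zeroth-order methods for nonconvex stochastic programming,* SIAM J. Optim., Vol. 23, No. 4 (2013), 2341-2368.

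[7] A. Hollender, M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization,* Proc. COLT 2023.

[8] N. Krejić, Z. Lužanin, I. Stojkovska, *A gradient method for unconstrained optimization in noisy environment,* manuscript dated January 22, 2013.

[9] W. Ou, A. Paudice, X. Wang, *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization,* arXiv:2612.42959.

[10] H. Robbins, S. Monro, *A stochastic approximation method,* Ann. Math. Stat., Vol. 22, No. 3 (1951), 400-407.
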